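# A Hybrid Causal Search Algorithm for Latent Variable Models with Cancelling Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

The *GFCI* algorithm recovers the partial ancestral graph of a system with unmeasured confounders, but its guarantee rests on the Causal Faithfulness Assumption, which fails when causal paths cancel. We give a hybrid algorithm, *PGFCI*, and prove that it recovers the complete partial ancestral graph under strictly weaker assumptions. They do not imply adjacency-faithfulness, orientation-faithfulness, or that the true model is the unique sparsest one. For a linear Gaussian model whose path diagram is a triangle-free maximal ancestral graph, *PGFCI* is correct for **every** choice of nonzero edge weights and almost all noise variances. We also prove a conjecture of Ogarrio, Spirtes and Ramsey about which edges *GFCI* has to test.

## 1. Introduction

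Causal search usually reads an independence as the absence of a connection. That reading is wrong when two connections offset each other, as they may in a regulated system. Latent variables make matters worse, because a cancellation can imitate a confounder.

Ogarrio et al. (2016, Theorem 7) proved that *GFCI* is asymptotically correct under the Causal Markov and Causal Faithfulness Assumptions. We obtain the same conclusion from weaker assumptions, with an algorithm that we call *Peeling GFCI* (*PGFCI*). Two substantial parts of Faithfulness are retained. The first limits cancellation at edges that close a triangle or an inducing path. The second says that explaining away does not produce an exact independence. In linear Gaussian models the second holds for almost all noise variances, whatever the coefficients are. *PGFCI* can therefore recover an edge whose endpoints are marginally independent, which *GFCI* always deletes.

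We review earlier guarantees in Section 2 and state our assumptions in Section 3. The algorithm and the main result, Theorem 11, are in Section 4. Section 5 treats linear Gaussian models, the need for the assumptions, and the conjecture. Section 6 discusses limitations.

## 2. State of the Art Algorithms

*FCI* (Spirtes et al., 1999; Zhang, 2008), *FCI+* (Claassen et al., 2013), *GFCI*, and the newer hybrids *BOSS-FCI* and *FCIT* (Ramsey et al., 2025) allow latent variables, and their guarantees assume Faithfulness. So does that of *L-MARVEL* (Akbari et al., 2021), which extends *MARVEL* (Mokhtarian et al., 2021). From these last two we take the idea of deleting removable variables one at a time, using tests inside Markov blankets. Our criteria for deletion and for adjacency are different.

Most work on weakening Faithfulness excludes latent variables. Ramsey et al. (2006) isolate *adjacency-faithfulness*, which says that adjacent variables are dependent given every set, and *orientation-faithfulness*, which concerns unshielded triples. Zhang and Spirtes (2008) show that minimality and *triangle-faithfulness* make every other violation detectable. The resulting search (Spirtes and Zhang, 2014) is sound but may leave adjacencies and orientations undecided. Raskutti and Uhler (2018) assume that the true model is the unique sparsest one. Ng et al. (2021) use conditions on colliders to confine such a search to the support of the inverse covariance matrix, and our Lemma 7 is a relative of their result.

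With latent variables, Bernstein et al. (2020) prove that a sparsest-graph search is correct under *restricted faithfulness*: adjacency-faithfulness, orientation-faithfulness, and an analogue for discriminating paths. Sadeghi and Soo (2022) combine minimality with the ordered upward- and downward-stability of Sadeghi (2017). These conditions also imply adjacency-faithfulness. Zhalama et al. (2019) use a constraint solver to find the models with the fewest adjacencies or the most entailed independences. Section 5.2 gives four-variable models, covered by our theorem, in which adjacency-faithfulness fails or these counting criteria do not single out the truth.

## 3. Assumptions and Output

As in Ogarrio et al. (2016), the causal graph is a DAG $G$, there is no selection bias, and the data are i.i.d. from a distribution $P$ over $n$ observed variables $\mathbf O$. The symbol $\perp$ denotes independence in $P$. We use the semigraphoid rules (symmetry, decomposition, weak union and contraction) freely.

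Let $M$ be the *maximal ancestral graph* (MAG) of $G$ over $\mathbf O$ (Richardson and Spirtes, 2002). Two variables are adjacent in $M$ iff no set of other observed variables d-separates them. The edge is $X\to Y$ if $X$ is an ancestor of $Y$, and $X\leftrightarrow Y$ if neither is an ancestor of the other. On $\mathbf O$, ancestry and m-separation in $M$ agree with ancestry and d-separation in $G$. The target output is the *complete PAG*, which shows the adjacencies of $M$ and exactly those edge marks shared by all MAGs Markov equivalent to $M$.

The set $\mathbf{An}(\mathbf T)$ of ancestors of $\mathbf T$ includes $\mathbf T$. A *collider path* is a path whose interior vertices are all colliders; a single edge counts. It is an *inducing path* if each interior vertex is an ancestor of an endpoint. In a MAG, the endpoints of an inducing path are adjacent. Every induced subgraph $M[\mathbf A]$ is a MAG. For distinct $X,Y$, we write $X\sim_{\mathbf A}Y$ if a collider path in $M[\mathbf A]$ joins them.

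A *fan* with *pivot* $V$ is a path $\langle W,Q_1,\dots,Q_m,V,Z\rangle$, $m\ge0$, on which each $Q_i$ is a collider, such that $Q_1,\dots,Q_m,V$ are all parents of $Z$. It is *closed* if $W$ and $Z$ are adjacent, and *open* otherwise. An edge that closes a fan lies in a triangle.

**Causal Markov Assumption:** Every m-separation in $M$ is an independence in $P$.

**Regularity Assumption:** $P$ satisfies *composition* and *intersection*. That is, for disjoint sets, $\mathbf X\perp\mathbf Y\cup\mathbf Z\mid\mathbf C$ follows from either of these pairs of statements:

- $\mathbf X\perp\mathbf Y\mid\mathbf C$ and $\mathbf X\perp\mathbf Z\mid\mathbf C$ (composition);
- $\mathbf X\perp\mathbf Y\mid\mathbf C\cup\mathbf Z$ and $\mathbf X\perp\mathbf Z\mid\mathbf C\cup\mathbf Y$ (intersection).

**Minimality Assumption:** If $X$ and $Y$ are adjacent, then $X\not\perp Y\mid\mathbf{An}(X,Y)\setminus\{X,Y\}$.

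**Fan Faithfulness Assumption:** Let $X$ and $Y$ be adjacent and $\mathbf C\subseteq\mathbf{An}(X,Y)\setminus\{X,Y\}$. Then $X\not\perp Y\mid\mathbf C$ if

1. some fan between $X$ and $Y$ has all its colliders in $\mathbf C$ and its pivot outside $\mathbf C$; or
2. some inducing path between $X$ and $Y$ has more than one edge.

**Explaining Away Assumption:** Let $W,Y,Z$ be distinct and outside $\mathbf C$, with $Y\notin\mathbf{An}(\mathbf C\cup\{W,Z\})$. Suppose that each of $W,Z$ is joined to $Y$ by a collider path into $Y$. If $W\not\perp Y\mid\mathbf C\cup\{Z\}$ and $Z\not\perp Y\mid\mathbf C\cup\{W\}$, then $W\not\perp Z\mid\mathbf C\cup\{Y\}$.

Every nonsingular Gaussian distribution satisfies Regularity. Minimality, also called the converse pairwise Markov property, asks for one dependence per edge. The case $m=0$ of clause 1 is the non-collider half of triangle-faithfulness, restricted to conditioning on ancestors. For Gaussians, Explaining Away is a restricted form of ordered downward-stability. We do not assume upward-stability.

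## 4. The *PGFCI* Algorithm

### 4.1 Separation and *FCI* Orientation

We use four published results.

**Theorem 1** *In a MAG, let $\mathbf X,\mathbf Y,\mathbf C$ be disjoint and $\mathbf A=\mathbf{An}(\mathbf X\cup\mathbf Y\cup\mathbf C)$. Then $\mathbf C$ m-separates $\mathbf X$ from $\mathbf Y$ iff it separates them in the undirected graph on $\mathbf A$ with edge relation $\sim_{\mathbf A}$.* (Richardson and Spirtes, 2002)

**Theorem 2** *Given the adjacencies of $M$ and an m-separating set for each nonadjacent pair, the FCI orientation rules R0–R10 return the complete PAG.* (Spirtes et al., 1999; Zhang, 2008)

The choice of m-separating sets is immaterial. The rules ask only whether such a set contains the middle vertex of an unshielded triple or a discriminated vertex, and all m-separating sets agree on this.

### 4.2 *GES* and Removable Variables

**Theorem 3** *If $P$ satisfies composition and the score is locally consistent, then in the large sample limit GES returns the pattern of a DAG that is Markov to $P$, and no DAG entailing strictly more independences is Markov to $P$.* (Chickering and Meek, 2002, Theorem 4)

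Chickering and Meek work with discrete variables, but their argument needs only composition and local consistency. It applies equally to the Gaussian BIC.

Call $V\in\mathbf A$ *removable from* $\mathbf A$ if it is the pivot of no open fan in $M[\mathbf A]$.

**Theorem 4** *If $V$ is removable from $\mathbf A$, then $M[\mathbf A]$ and $M[\mathbf A\setminus\{V\}]$ have the same m-separations among the variables in $\mathbf A\setminus\{V\}$.* (Akbari et al., 2021, Theorem 1)

### 4.3 Peeling *GFCI* (*PGFCI*)

When paths cancel, a pattern that is Markov to $P$ may omit a true edge. We therefore start from its *moral graph* $U$, obtained by joining the endpoints of each unshielded collider and dropping all orientations. A search through conditioning sets may also find a misleading independence. We therefore construct one set for each pair, by peeling away other variables, and decide the adjacency from that set alone.

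For $Y\in\mathbf A$, let $\mathbf N$ be the set of neighbors of $Y$ in $U$ that lie in $\mathbf A$, and put
$$\mathbf{Blanket}(Y,\mathbf A)=\{W\in\mathbf N: W\not\perp Y\mid\mathbf N\setminus\{W\}\}.$$
Say that $Y$ is *needed in* $\mathbf A$ if there are distinct $W,Z\in\mathbf{Blanket}(Y,\mathbf A)$ and a set $\mathbf C\subseteq\mathbf{Blanket}(Y,\mathbf A)\setminus\{W,Z\}$ with
$$W\not\perp Y\mid\mathbf C\cup\{Z\},\qquad Z\not\perp Y\mid\mathbf C\cup\{W\},\qquad W\perp Z\mid\mathbf C\cup\{Y\}.\tag{1}$$
Both notions are evaluated by independence tests, whose results are cached.

**Algorithm 1:** Peeling *GFCI* (*PGFCI*)

```
Data: a sample over O
Result: a PAG
A: Run GES. Let U be the moral graph of its output, and set Q = U.
B: For each pair X,Y not adjacent in U, set Sepset(X,Y) = O \ {X,Y}.
C: For each pair X,Y adjacent in U:
     Set A = O.
     While some V in A \ {X,Y} is not needed in A, delete one such V from A.
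     If X is not in Blanket(Y,A), remove the edge X - Y from Q
       and set Sepset(X,Y) = A \ {X,Y}.
D: Orient Q by rules R0-R10, using Sepset.
```

### 4.4 Proof of Correctness

Lemmas 5–9 use the assumptions of Section 3. In Lemmas 8 and 9, the pattern from step A is Markov to $P$ and the tests are correct. Call a set *admissible* if it can be reached from $\mathbf O$ by successively deleting vertices, each removable from the current set.

**Lemma 5** *Let $\mathbf A$ be admissible.*

*(a) Ancestry and m-separation in $M[\mathbf A]$ agree with those in $M$.*

*(b) Deleting a childless vertex of $M[\mathbf A]$ leaves an admissible set. For every $\mathbf T\subseteq\mathbf A$, the set $\mathbf A\cap\mathbf{An}(\mathbf T)$ is admissible.*

*(c) If $Y\in\mathbf A$ and $\mathbf D\subseteq\mathbf A\setminus\{Y\}$ contains every $W\sim_{\mathbf A}Y$, then $\mathbf D$ m-separates $Y$ from the rest of $\mathbf A$. In particular, for $W\in\mathbf A\setminus\{Y\}$, the dependence $W\not\perp Y\mid\mathbf A\setminus\{W,Y\}$ implies $W\sim_{\mathbf A}Y$.*

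**Proof** For (a), Theorem 4 covers m-separation. If $V$ is removable, every path $W\to V\to Z$ is a closed fan, so $W\to Z$. Deleting $V$ thus preserves ancestry.

For (b), a childless vertex is the pivot of no fan. A vertex of $\mathbf A$ outside $\mathbf{An}(\mathbf T)$ has a childless descendant in $M[\mathbf A]$, which is also outside $\mathbf{An}(\mathbf T)$. Delete that descendant and repeat.

Part (c) follows from (a) and Theorem 1 applied to $M[\mathbf A]$. ■

The next lemma shows that peeling never exposes the cancellation of an edge. It is the only use of Minimality and Fan Faithfulness.

**Lemma 6** *If $\mathbf A$ is admissible, $X,Y\in\mathbf A$ are adjacent, and $\mathbf A\subseteq\mathbf{An}(X,Y)$, then $X\not\perp Y\mid\mathbf A\setminus\{X,Y\}$.*

**Proof** Take a deletion sequence from $\mathbf O$ to $\mathbf A$ and intersect each set with $\mathbf{An}(X,Y)$. The resulting sets are admissible by Lemma 5(b). By Minimality, $X$ and $Y$ are dependent given the rest of the first set. If the lemma fails, there is therefore a step from a set $\mathbf T=\mathbf C\cup\{X,Y,V\}$ to $\mathbf T\setminus\{V\}$ with
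$$X\not\perp Y\mid\mathbf C\cup\{V\},\qquad X\perp Y\mid\mathbf C.\tag{2}$$
Since $V$ is removable from a superset of $\mathbf T$, every fan in $M[\mathbf T]$ with pivot $V$ is closed. Moreover,
$$X\not\perp V\mid\mathbf C,\qquad Y\not\perp V\mid\mathbf C,\qquad Y\not\perp V\mid\mathbf C\cup\{X\}.\tag{3}$$
Indeed, if one of these were an independence, it could be combined with $X\perp Y\mid\mathbf C$, by composition in the first two cases and by contraction in the third. Weak union would then contradict (2). We show that Fan Faithfulness applies to $X,Y,\mathbf C$, which also contradicts (2).

*Case 1: the edge is directed, say $X\to Y$.* Every vertex of $\mathbf T$ is an ancestor of $Y$, so every neighbor of $Y$ in $\mathbf T$ is a parent of $Y$. A collider path in $M[\mathbf T]$ ending at $Y$ is therefore a single edge. By (3) and Lemma 5(c), $V\to Y$.

The set $\mathbf T\setminus\{Y\}$ is admissible, so (3) also gives a collider path $\langle X,Q_1,\dots,Q_m,V\rangle$ inside it. For $i=m,\dots,1$ in turn, $\langle Q_i,\dots,Q_m,V,Y\rangle$ is a fan. It is closed, so $Q_i\to Y$. Hence $\langle X,Q_1,\dots,Q_m,V,Y\rangle$ is a fan, and clause 1 applies.

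*Case 2: $X\leftrightarrow Y$.* Both $X$ and $Y$ are childless in $M[\mathbf T]$. Consider the bidirected edges of $M[\mathbf T]$ other than $X\leftrightarrow Y$, and let $\mathbf D_X,\mathbf D_Y$ be the connected components of $X,Y$ under these edges. If the components coincide, a bidirected path with more than one edge joins $X$ and $Y$ within $\mathbf{An}(X,Y)$, and clause 2 applies. So suppose that they are disjoint.

By (3) and Lemma 5, there is a collider path from $X$ to $V$ in $\mathbf T\setminus\{Y\}$. As $X$ is childless, all its vertices before $V$ lie in $\mathbf D_X$, and its last edge is into the vertex before $V$. Thus $V$ belongs to $\mathbf D_X$ or has a child there. The same holds for $\mathbf D_Y$. Since $V$ cannot belong to both, it has a child in $\mathbf D_X\cup\mathbf D_Y$. Let $R$ be the last such child in a topological order. By symmetry, assume $R\in\mathbf D_Y$.

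Write the collider path from $X$ as $\langle Q_0,\dots,Q_m,V\rangle$, with $Q_0=X$. It does not contain $R$. We claim, for $i=m,\dots,0$, that $Q_i\to R$ unless $(Q_i,R)=(X,Y)$.

Given the claim for larger indices, $\langle Q_i,\dots,Q_m,V,R\rangle$ is a fan, so $Q_i$ and $R$ are adjacent. The edge is not $R\to Q_i$. For $i<m$, that would make $Q_{i+1}$ an ancestor of $Q_i$, although $Q_i\leftrightarrow Q_{i+1}$. For $i=m$, it would make $V$ an ancestor, and hence a parent, of $Q_m$, contrary to the choice of $R$. The edge is not bidirected unless it is $X\leftrightarrow Y$, because it joins $\mathbf D_X$ to $\mathbf D_Y$. This proves the claim.

As $X$ is childless, the case $i=0$ forces $R=Y$. So $\langle X,Q_1,\dots,Q_m,V,Y\rangle$ is a fan, and clause 1 applies. ■

**Lemma 7** *If $\mathbf A$ is admissible and $X,Y\in\mathbf A$ are distinct, then $X\not\perp Y\mid\mathbf A\setminus\{X,Y\}$ iff $X\sim_{\mathbf A}Y$.*

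**Proof** One direction is Lemma 5(c). For the other, let $p$ be a collider path between $X$ and $Y$ in $M[\mathbf A]$. We use induction on $|\mathbf A|$ and, for fixed $\mathbf A$, on the length of $p$.

If $\mathbf A\subseteq\mathbf{An}(X,Y)$, then $p$ is inducing, so $X$ and $Y$ are adjacent and Lemma 6 applies. Otherwise $M[\mathbf A]$ has a childless vertex $V\ne X,Y$. Put $\mathbf C=\mathbf A\setminus\{X,Y,V\}$, and suppose that $X\perp Y\mid\mathbf C\cup\{V\}$. We claim that
$$X\not\perp V\mid\mathbf C\cup\{Y\},\qquad Y\not\perp V\mid\mathbf C\cup\{X\}.\tag{4}$$
If $V$ lies on $p$, this is the induction hypothesis for the two parts of $p$. If not, the induction hypothesis for $\mathbf A\setminus\{V\}$ gives $X\not\perp Y\mid\mathbf C$. An independence in (4), together with $X\perp Y\mid\mathbf C\cup\{V\}$, would contradict this by intersection.

By (4) and Lemma 5(c), collider paths in $M[\mathbf A]$ join $X$ and $Y$ to $V$. Since $V$ is childless, they are into $V$, and $V$ is an ancestor of no other member of $\mathbf A$. Explaining Away now gives $X\not\perp Y\mid\mathbf C\cup\{V\}$, a contradiction. ■

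**Lemma 8** *Let $\mathbf A$ be admissible, $Y\in\mathbf A$, and $\mathbf B=\{W:W\sim_{\mathbf A}Y\}$.*

*(a) If $\mathbf B\subseteq\mathbf D\subseteq\mathbf A\setminus\{Y\}$ and $W\in\mathbf D$, then $W\not\perp Y\mid\mathbf D\setminus\{W\}$ iff $W\in\mathbf B$.*

*(b) Every member of $\mathbf B$ is adjacent to $Y$ in $U$, and $\mathbf{Blanket}(Y,\mathbf A)=\mathbf B$.*

**Proof** If $W\notin\mathbf B$, Lemma 5(c) gives $W\perp Y\mid\mathbf D\setminus\{W\}$. Conversely, suppose that this independence holds. Given $\mathbf D$, the variable $Y$ is independent of the rest of $\mathbf A$. Contraction and weak union yield $W\perp Y\mid\mathbf A\setminus\{W,Y\}$, so $W\notin\mathbf B$ by Lemma 7. This proves (a).

If $W\in\mathbf B$, then $W\sim_{\mathbf O}Y$, so $W\not\perp Y\mid\mathbf O\setminus\{W,Y\}$ by Lemma 7. Such a pair is adjacent in the moral graph of every DAG that is Markov to $P$. Now apply (a) with $\mathbf D=\mathbf N$. ■

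**Lemma 9** *Let $\mathbf A$ be admissible. A childless vertex of $M[\mathbf A]$ is not needed in $\mathbf A$. A vertex that is not needed in $\mathbf A$ is removable from $\mathbf A$.*

**Proof** If $Y$ is childless, Lemma 8(b) shows that every member of its blanket is joined to it by a collider path into $Y$. Explaining Away then excludes (1).

For the second statement, suppose that $\langle W,Q_1,\dots,Q_m,Y,Z\rangle$ is an open fan in $M[\mathbf A]$. The admissible set $\mathbf T=\mathbf A\cap\mathbf{An}(W,Z)$ contains the fan. Put $\mathbf B=\{V:V\sim_{\mathbf T}Y\}$ and $\mathbf C=\mathbf B\setminus\{W,Z\}$. Then $W,Z\in\mathbf B\subseteq\mathbf{Blanket}(Y,\mathbf A)$, and Lemma 8(a), applied in $\mathbf T$, gives the two dependences in (1).

We may assume that $Z$ is childless in $M[\mathbf T]$. Otherwise $Z$ is an ancestor of $W$, and so are $Y$ and the $Q_i$. This forces $m=0$, since $Q_1$ would have an arrowhead on its edge with $W$. Then $Y\to W$ and $W$ is childless in $M[\mathbf T]$, so we can exchange $W$ and $Z$.

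Let $V\sim_{\mathbf T}Z$ with $V\ne Y$. A collider path from $V$ to $Z$ in $M[\mathbf T]$ is into $Z$. It either passes through $Y$ or can be extended by $Z\leftarrow Y$, so $V\in\mathbf B$. Also $V\ne W$, since otherwise the path would be an inducing path between nonadjacent vertices. Thus $\mathbf C\cup\{Y\}$ contains every $V\sim_{\mathbf T}Z$. Lemma 5(c) gives $W\perp Z\mid\mathbf C\cup\{Y\}$, so $Y$ is needed. ■

**Lemma 10** *The Causal Markov and Causal Faithfulness Assumptions imply all the assumptions of Section 3.*

**Proof** Independence now coincides with m-separation, which satisfies composition and intersection and never separates adjacent vertices. It remains to check Explaining Away.

Put $\mathbf A=\mathbf{An}(\mathbf C\cup\{W,Y,Z\})$. The vertex $Y$ is childless in $M[\mathbf A]$. Any two of its neighbors under $\sim_{\mathbf A}$ are therefore neighbors of each other: follow one collider path into $Y$ until it first meets the other, and return along the other. By Theorem 1, the two assumed dependences give paths under $\sim_{\mathbf A}$ from $W$ and from $Z$ to $Y$ that avoid $\mathbf C$. Join them, bypassing $Y$. The result connects $W$ to $Z$ and avoids $\mathbf C\cup\{Y\}$, so Theorem 1 gives the required dependence. ■

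**Theorem 11** *Suppose that the Causal Markov, Regularity, Minimality, Fan Faithfulness and Explaining Away Assumptions hold, that the score is locally consistent, and that the independence test is consistent. Then, with probability tending to one, PGFCI returns the complete PAG of the true causal DAG.*

*If $U$ has maximum degree $b$, the algorithm performs at most $n\,b(b+1)2^{b-2}$ distinct tests, each conditioning on fewer than $b$ variables.*

**Proof** There are finitely many possible tests. With probability tending to one they are all correct and, by Theorem 3, the pattern is Markov to $P$. Assume this event.

If $X,Y$ are not adjacent in $U$, then $X\not\sim_{\mathbf O}Y$ by Lemma 8(b). They are nonadjacent in $M$, and step B records an m-separating set by Lemma 5(c).

Now take a pair treated in step C. By Lemma 9, $\mathbf A$ remains admissible throughout the loop, and at the end no vertex of $M[\mathbf A]$ other than $X$ or $Y$ is childless. Hence $\mathbf A\subseteq\mathbf{An}(X,Y)$, and every collider path between $X$ and $Y$ in $M[\mathbf A]$ is inducing. By Lemma 8(b), the edge is kept iff $X$ and $Y$ are adjacent in $M$. If it is removed, the recorded set is m-separating by Lemma 5(c). Theorem 2 now shows that the output is the complete PAG.

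Each test involves only variables from a set consisting of one vertex and its neighbors in $U$. Each of these $n$ sets supports at most $\binom{b+1}{2}2^{b-1}$ tests. ■

By Lemma 10, Theorem 11 applies whenever Theorem 7 of Ogarrio et al. (2016) does. For bounded $b$, the number of tests is linear in $n$.

## 5. Applications and Examples

### 5.1 Linear Gaussian Models

After its latent variables are substituted out, a linear Gaussian model has equations
$$V=\sum_W b_{VW}W+\epsilon_V,\qquad \epsilon\sim N(0,\Omega),$$
where $b_{VW}=0$ unless $W$ is a proper ancestor of $V$. Call the $b_{VW}$ and the off-diagonal entries of $\Omega$ the *weights*, and the diagonal entries the *noise variances*. Changing the error variance of an observed variable in $G$ changes only its noise variance. The *path diagram* has a directed or bidirected edge for each nonzero weight. "Almost all" refers to Lebesgue measure on the noise variances that make $\Omega$ positive definite.

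**Theorem 12** *Fix the weights arbitrarily. The following hold for almost all noise variances.*

*(a) Explaining Away is satisfied.*

*(b) If the path diagram is $M$, and clause 1 of Fan Faithfulness holds for $m=0$, then PGFCI with the BIC and a consistent test is asymptotically correct.*

*(c) If the path diagram is $M$ and has no triangle, the same conclusion holds with no further assumption.*

**Proof** (a) Fix $W,Y,Z,\mathbf C$ as in the assumption, and put $\mathbf D=\mathbf C\cup\{W,Z\}$. Vary the noise variance $\omega$ of $Y$ alone. Since $Y\notin\mathbf{An}(\mathbf D)$, this changes neither the covariance matrix $\Sigma_{\mathbf D}$ nor the coefficients $\beta$ of the regression of $Y$ on $\mathbf D$. The residual variance is $\omega+c$ for a constant $c$. The $(W,Z)$ entry of the inverse covariance matrix of $\mathbf D\cup\{Y\}$ is
$$(\Sigma_{\mathbf D}^{-1})_{WZ}+\frac{\beta_W\beta_Z}{\omega+c}.$$
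A violation requires this entry to vanish while $\beta_W\beta_Z\ne0$, which happens for at most one $\omega$. Fubini's theorem and a finite union give (a).

(b) The distribution is Markov to its path diagram (Richardson and Spirtes, 2002) and satisfies Regularity. Given (a), it suffices to establish the conclusion of Lemma 6. Fix $\mathbf A,X,Y$ as in that lemma and put $\mathbf C=\mathbf A\setminus\{X,Y\}$. A *detour* is a collider-free path between $X$ and $Y$ that has an interior vertex and avoids $\mathbf C$.

Suppose that there is a detour, and take a shortest one. Let $V$ be the first of its interior vertices to be deleted on the way from $\mathbf O$ to $\mathbf A$. Name its neighbors on the path $W,Z$, with $V\to Z$. Since $V$ was removable, $W$ and $Z$ are adjacent. Bypassing $V$ creates no collider: a neighbor with an arrowhead on its edge to $V$ has a tail on its other path edge, if any, and $W\to V$ implies $W\to Z$. So the shortest detour has only one interior vertex. It is a fan with $m=0$, and the hypothesis gives the dependence.

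Suppose instead that there is no detour. We exhibit a rational function of the noise variances that vanishes when $X\perp Y\mid\mathbf C$ but is not identically zero. Adding $t$ to the noise variances of a set $\mathbf D$ changes $\Sigma_{\mathbf D}$ to $\Sigma_{\mathbf D}+tFF^{\top}$, where $F$ is unit triangular in a causal order. Its inverse thus tends to zero as $t\to\infty$. Covariances involving a linear combination of the errors outside $\mathbf D$ do not change.

If $X\to Y$, take $\mathbf D=\mathbf C\cup\{X\}$. Substitution writes $Y$ as a linear combination of $\mathbf D$ plus a combination of errors outside $\mathbf D$. With no detour, the coefficient of $X$ is $b_{YX}$. So the coefficient of $X$ in the regression of $Y$ on $\mathbf D$ tends to $b_{YX}\ne0$.

If $X\leftrightarrow Y$, take $\mathbf D=\mathbf C$. Write $X$ and $Y$ as linear combinations of $\mathbf C$ plus terms $\eta_X,\eta_Y$ in the errors outside $\mathbf C$. Then $\operatorname{Cov}(X,Y\mid\mathbf C)$ tends to $\operatorname{Cov}(\eta_X,\eta_Y)$. The latter is a sum over pairs of directed paths that avoid $\mathbf C$, end at $X$ and at $Y$, and start at the same vertex or at the ends of a bidirected edge. Neither of $X,Y$ is an ancestor of the other, so every such pair except the edge $X\leftrightarrow Y$ itself contains a detour. The limit is therefore $\Omega_{XY}\ne0$.

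There are finitely many choices of $\mathbf A,X,Y$, so (b) follows. In (c), the hypothesis about fans is vacuous. ■

### 5.2 Two Cancellations

Both models below have independent Gaussian errors and a triangle-free DAG. They satisfy all the assumptions of Section 3 for almost all noise variances. In both, $X_1\perp X_4$ for all noise variances.

**Example 1.** Let $X_1=\epsilon_1$, $X_2=X_1+\epsilon_2$, $X_3=X_2+\epsilon_3$, and $X_4=X_3-X_1+\epsilon_4$. Adjacency-faithfulness fails at $X_1\to X_4$. Both *FCI* and *GFCI* omit this edge, while *PGFCI* recovers it. Theorem 11 is thus a strict improvement on the guarantee for *GFCI*.

**Example 2.** Let $X_1=\epsilon_1$, $X_2=X_1+\epsilon_2$, $X_3=X_1+\epsilon_3$, and $X_4=X_2-X_3+\epsilon_4$. Orientation-faithfulness fails. Since $X_4=\epsilon_2-\epsilon_3+\epsilon_4$, we can also regard $\epsilon_2,\epsilon_3$ as latent confounders. The same distribution then arises from a system with MAG
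$$M':\quad X_1\to X_2\leftrightarrow X_4\leftrightarrow X_3\leftarrow X_1.$$
The two MAGs are not Markov equivalent. Each has four edges and entails two independences, so neither count distinguishes them. *PGFCI* returns the true PAG.

### 5.3 The Need for the Assumptions

**Theorem 13** *No procedure can guarantee recovery of the complete PAG if the assumptions of Section 3 are weakened by dropping (a) Explaining Away, (b) clause 1 of Fan Faithfulness for any one value of $m$, or (c) composition.*

**Proof** In each case we give one distribution and two inequivalent MAGs that satisfy the remaining assumptions.

(a) Use Example 2. Fan Faithfulness is vacuous for $M'$, which has no triangle and no collider with a child. Minimality holds because $X_1\not\perp X_i$ and $X_i\not\perp X_4\mid X_1$ for $i=2,3$.

(b) Let $M'$ consist of the path $X\to Q_1\leftrightarrow\cdots\leftrightarrow Q_m\leftrightarrow V\leftrightarrow Y$ and the edges $Q_i\to Y$. For $m=0$, take $X\to V\leftrightarrow Y$. Let $P$ come from a faithful linear Gaussian model with one latent variable for each bidirected edge. By Lemma 10, $(M',P)$ satisfies every assumption.

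Replace the equation for $Y$ by its regression on all the other observed variables, with an independent error. This leaves $P$ unchanged. In the new MAG $M$, every other vertex is a parent of $Y$, and the remaining edges are as before. The only new adjacency is between $X$ and $Y$, so Minimality and Fan Faithfulness hold at all other edges.

At $X\to Y$, Minimality holds because a collider path joins $X$ and $Y$ in $M'$. Clause 2 does not apply. Each fan between $X$ and $Y$ with fewer than $m$ colliders is also a path of $M'$, where it is m-connecting given the sets in clause 1. No such fan has more than $m$ colliders.

Explaining Away holds at $Y$, because in $M'$ any two other vertices are m-connected given any set containing $Y$. Its instances at other vertices cannot involve $Y$, which is their descendant in $M$. They hold because the margin without $Y$ is faithful to $M[\mathbf O\setminus\{Y\}]$.

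(c) Take $P(x_1,x_2,x_3)=(2+x_1x_2x_3)/16$ on $\{-1,1\}^3$. It is positive, so it satisfies intersection. Any two variables are independent, and are dependent given the third. All three unshielded colliders satisfy the remaining assumptions. ■

### 5.4 The Triangle Conjecture for *GFCI*

In their simulations, Ogarrio et al. (2016, Section 5) test an edge of the *GES* pattern only if it lies in a triangle, and they conjecture that this shortcut is always correct. Under their assumptions, it is.

**Theorem 14** *Assume the Causal Markov and Causal Faithfulness Assumptions and a locally consistent score. In the large sample limit, every adjacency of the GES pattern that is absent from $M$ lies in a triangle of the pattern.*

**Proof** Take a DAG $H$ represented by the pattern, with topological order $V_1,\dots,V_n$. Let $M_j$ be the MAG of $G$ over $V_1,\dots,V_j$. By Theorem 3 and intersection, an earlier variable is a parent of $V_j$ in $H$ iff it is dependent on $V_j$ given the other earlier variables. By Theorem 1, these parents are exactly the vertices joined to $V_j$ by collider paths in $M_j$. Also, vertices adjacent in $M_j$ are adjacent in $H$, since $H$ separates any nonadjacent pair among the first $j$ variables by a subset of those variables.

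Let $X\to Y$ be an edge of $H$ whose endpoints are nonadjacent in $M$. Let $j$ be least such that $X,Y$ belong to $M_j$ and are nonadjacent there.

If $V_j=Y$, there is a collider path from $X$ to $Y$ in $M_j$ with more than one edge. Its second vertex is adjacent in $H$ to both $X$ and $Y$.

Otherwise $X,Y$ are adjacent in $M_{j-1}$, so they cannot be m-separated in $M_j$ without $V_j$. By Richardson and Spirtes (2002, Theorem 4.2), they are joined in $M_j$ by a path whose colliders are ancestors of $X$ or $Y$ and whose only possible non-collider is $V_j$. The path is not inducing, so it contains $V_j$, which divides it into two collider paths. Hence $X$ and $Y$ are both parents of $V_j$ in $H$. ■

The edges skipped by the shortcut are thus true edges, which correct tests would never remove.

## 6. Discussion

Minimality and Fan Faithfulness both follow from adjacency-faithfulness. When $M$ is a DAG, Explaining Away follows from restricted faithfulness, since $W$ and $Z$ are then parents of $Y$. With bidirected edges, it also concerns pairs about which restricted faithfulness is silent, so we do not claim an implication for every distribution. In linear Gaussian models, however, Theorem 12(a) confines the exceptions to a null set of noise variances for each choice of weights. By contrast, Examples 1 and 2 violate restricted faithfulness for all noise variances.

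Like the guarantee for *GFCI*, ours is pointwise and asymptotic, and we have not studied small-sample accuracy. The degree $b$ can be large when confounding is widespread, and the test count excludes the cost of *GES*. Regularity is automatic for Gaussians but is a real restriction for discrete data. Finally, Theorem 13 does not settle whether intersection or clause 2 of Fan Faithfulness can be dropped.
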